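# A SHARP CONDITION FOR A LEARNING BUYER TO INDUCE RATIONAL PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the market of Rubinstein (1993), a monopolist faces some rational buyers and some who follow an algorithm. Cho and Libgober (2020) state that, for any compact set of markets, an ensemble of threshold classifiers can make the rational benchmark strategy a patient seller's best response. We show that this depends on the sign of an explicit number $\Delta$. If $\Delta<0$, we construct an ensemble algorithm against which the benchmark is the unique best response. It sees one price per period and learns the rational reply to every pricing strategy at an exponential rate. If $\Delta>0$, the statement fails for every ensemble algorithm in their class and every discount factor, and $\Delta$ is exactly the worst-case rent that must be conceded. For every compact set of markets, the benchmark can be restored if the seller uses at most order $1/(1-\delta)$ prices, where $\delta$ is her discount factor. This order is optimal whenever $\Delta>0$.

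## 1. Introduction

A seller whose customers delegate their purchases to software will price against the software. Eventual learning does not settle how she behaves. She discounts the future, and by choosing her prices she also chooses how long learning takes. This paper asks when an algorithm can nonetheless lead her to price as she would against rational customers.

Rubinstein (1993) provides a market in which the question has bite. Some buyers are expensive to serve when quality is high, and the seller would like to exclude them. She cannot if they are rational, but she can if they use a single price threshold. The main result of Cho and Libgober (2020), their Proposition 6.1, is that combining thresholds removes this advantage. It states that, for any compact set of markets, some efficient ensemble algorithm makes the rational benchmark strategy the best response of a patient seller.

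An example shows that a condition is missing. The good is worth 1 or 10 with equal probability. Low quality costs nothing to supply. High quality costs 2 to supply to a rational buyer and 20 to an algorithmic one, and the two groups are equally large. The benchmark profit is $1/2$. Now let the seller use a long list of prices just below 10, alternating between prices charged for high quality and prices charged for low quality. Rational buyers decode the list and buy only high quality, which yields a profit of about 2. An ensemble of $t$ thresholds cannot decode the list until $t$ is comparable to its length. Until then, a sale to an algorithmic buyer brings in about 10 and costs about 10 on average. Whatever the discount factor, a long enough list earns almost four times the benchmark.

We find the missing condition and prove a stronger conclusion under it. The condition comes from a two-by-two zero-sum game, in which the seller decides how often to disguise low quality and the algorithmic buyers decide how often to buy *regardless of the price*. Let $\Delta$ be the largest excess of the value of this game over the benchmark profit, taken over mixtures of markets that the data cannot distinguish. Theorem 6.1 has three parts.

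- If $\Delta<0$, an efficient ensemble algorithm makes the benchmark the seller's unique best response. It does not need to observe the whole support of her strategy in each period.
- If $\Delta>0$, no algorithm limited in its data or in its number of thresholds succeeds. The seller's unavoidable rent is exactly $\Delta$.
- In all cases, the benchmark can be made uniquely optimal among strategies with up to order $1/(1-\delta)$ prices. When $\Delta>0$, this order cannot be improved.

The difficulty in the construction is that deterrence and learning pull in different directions. Against a disguise, the most effective response ignores the price, but a buyer who ignores the price never becomes rational. Our algorithm ignores the price until fresh data show that its learned labels are safe to use. We prove that the seller's *total* gain from this transition is bounded uniformly over her strategies. A punishment of fixed length then makes every deviation strictly unprofitable.

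Section 2 discusses earlier work, and Sections 3 and 4 set out the model. Section 5 gives three benchmarks that lead to the statement in Section 6. Sections 7 to 9 build the algorithm. The longer proofs are in the appendices.

## 2. Literature

The closest paper is Cho and Libgober (2020), from which we take the machine game and the requirements placed on an algorithm. Cho and Libgober (2021) extend their boosting approach to general sender-receiver games and obtain approximately rational play. That paper evaluates undiscounted long-run averages, so the time spent learning carries no weight. Our results concern the discounted problem, where it does.

Interleaving prices to separate buyers is Rubinstein's (1993) idea. Piccione and Rubinstein (2003) study price patterns that only some agents recognize, and Spiegler (2006) studies obfuscation against consumers who sample. Our lower bound combines interleaving with the random labeling argument behind the no-free-lunch theorem (Shalev-Shwartz and Ben-David (2014), Chapter 5). What we add is the exact value of this tactic, together with an algorithm that holds the seller to it.

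Braverman, Mao, Schneider, and Weinberg (2018) and Deng, Schneider, and Sivan (2019) ask how much an optimizer can extract from a learner. Lin and Chen (2025) show that a principal's gain over her Stackelberg value is at most of the order of the agent's average contextual swap regret. The regret bounds they use grow with the number of signals, and their agent has no private information. Here the seller chooses the number of signals, there are two types of buyer, and we require an exact best response.

Arunachaleswaran, Collina, and Schneider (2025) use the approachability theory of Blackwell (1956) to design algorithms against opponents with unknown payoffs in finite games. The convex hull in our condition arises for the same reason as in that theory. Punishing a detected deviation for a fixed time is standard in repeated games (Fudenberg and Maskin (1986)).

## 3. Baseline Model

**3.1. Strategies and payoffs.** Quality is $\theta\in\{L,H\}$, with probabilities $\pi_L,\pi_H>0$, and is worth $v_\theta$ to every buyer. There is a unit mass of buyers. A fraction $r\in(0,1)$ are of type 1 and the rest are of type 2. Low quality is costless, while high quality costs $c_i$ to supply to type $i$. The lemons condition is
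$$c_1>v_H>c_2>v_L>0,\qquad rc_1+(1-r)c_2>v_H.$$
Put
$$b=(1-r)(v_H-c_2),\qquad k=r(c_1-v_H),$$
so that $k>b>0$. A *market* is a pair $\kappa=(z,\omega)$ satisfying these conditions, where $z=(v_L,v_H,\pi_H)$ and $\omega=(r,b,k)$. For fixed $z$, the admissible values of $\omega$ form a convex set.

The seller commits to a strategy $\sigma$, which assigns to each quality a distribution over countably many prices in $P=[v_L,v_H]$. Let $q(p)$ be the total probability of price $p$. When $q(p)>0$, let $\mu(p)=\mathbf P(H\mid p)$. A buyer's expected surplus is
$$s(p)=\mathbf E[v\mid p]-p=(v_H-v_L)\big(\mu(p)-\mu^*(p)\big),\qquad \mu^*(p)=\frac{p-v_L}{v_H-v_L}.$$
Sums over prices run over those with $q(p)>0$, and we often omit the argument $p$.

**3.2. Rational buyers.** Type 2 buyers know $\sigma$. They buy on a set $B$ that contains every price with $s>0$ and none with $s<0$. As in Rubinstein's equilibrium, they accept $v_L$ and refuse $v_H$. Other ties may be broken in any fixed way.

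If type 1 buyers purchase on the set $A$, expected profit is
$$\Pi(A)=\sum_{p\in B}q\Big[(1-r)\big((1-\mu)v_L-s\big)+\mu b\Big]+\sum_{p\in A}q\Big[r\big((1-\mu)v_L-s\big)-\mu k\Big].\tag{3.1}$$
This expression is affine in $\omega$.

The *benchmark strategy* $\sigma^e$ charges $v_\theta$ in state $\theta$. It is the seller's equilibrium strategy when all buyers are rational, and it then earns $\Pi_*=\pi_Lv_L$ (Rubinstein (1993)). By (3.1), it earns at most $\Pi_*$ whatever type 1 buyers do.

## 4. The Machine Game

**4.1. Timing.** Fix a nonempty compact set $\mathcal K$ of markets. Type 1 buyers commit to an algorithm, which may be tailored to $\mathcal K$ but does not observe $\omega$. The seller observes the algorithm and the market $\kappa\in\mathcal K$, and chooses $\sigma$.

In each period $t\ge1$ the algorithm selects an acceptance set $A_t$. A value and a price $(v_t,p_t)$ are then drawn according to $\pi$ and $\sigma$, independently of the past. The seller's payoff is
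$$\mathcal U(\sigma)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbf E\,\Pi(A_t),\qquad \delta\in(0,1).$$
Let $D=\max_{\mathcal K}c_1$. Prices and one-period profits are at most $D$ in absolute value.

**4.2. Algorithms.** A *single-threshold classifier* $h$ equals $1$ on an open or closed half-line and $-1$ on its complement. An *ensemble* of $t$ such classifiers buys at $p$ when $\sum_{i\le t}\alpha_ih_i(p)\ge0$. Our negative results cover a wide class of algorithms.

**Definition 4.1.** A possibly randomized algorithm is *limited* if at least one of the following holds.

- (L1) It learns about $\sigma$ only from past prices, qualities, and purchase decisions.
- (L2) For every $t$, the set $A_t$ is given by an ensemble of at most $t$ classifiers.

A limited algorithm may know $z$ and $\delta$. Under (L2) it may even know $\sigma$. Every algorithm in the class of Cho and Libgober (2020, Section 4.6.5) satisfies (L2).

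Our positive results use a narrow class. The probability of a strictly suboptimal decision under $A$ is
$$\operatorname{err}(A)=q(\{s>0\}\setminus A)+q(\{s<0\}\cap A).$$

**Definition 4.2.** The class $\mathcal T$ consists of the deterministic algorithms that satisfy (L1), are told neither $\kappa$ nor $\delta$, and have the following properties.

- *Recursive ensemble.* $A_t=\{\Phi_t\ge0\}$, where $\Phi_0=0$ and $\Phi_t=\Phi_{t-1}+\alpha_th_t$.
- *Efficiency.* For every $\kappa\in\mathcal K$, every $\sigma$ and every $\epsilon>0$, there is $\rho>0$ such that $\mathbf P(\operatorname{err}(A_t)>\epsilon)\le e^{-\rho t}$ for all large $t$.

**4.3. Discussion of the model.** Cho and Libgober assume that every price in the support of $\sigma$ generates an observation in every period. We drop this assumption. After period $t$, whether or not they bought, our algorithms see $p_t$ and two ordinal signals. One says whether $v_t-p_t$ is positive, zero or negative. The other is the sign of a running total of surplus at the price $p_t$.

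One step, in Section 7, also uses $v_t$ rounded to a fixed finite grid. Remark 6.3 explains when this is unnecessary. The internal state of our algorithms includes records for recently observed prices, so it is not of bounded size.

We keep two features of Cho and Libgober's analysis, and our positive results use both: prices lie in $[v_L,v_H]$, and the seller follows one fixed $\sigma$.

## 5. Preliminary Benchmarks

**5.1. Grouping nearby prices.** The algorithm of Cho and Libgober partitions prices into short intervals and is designed to learn the sign of the average surplus on each. This target can be exploited in every market, so a different construction is needed even where their conclusion is true.

**Proposition 5.1.** *Fix a market and a finite partition of prices into intervals shorter than $v_H-v_L$. Suppose that, for every finitely supported $\sigma$, the decision at each price charged converges in probability to buying if and only if the average surplus on its interval is nonnegative. Then $\sigma^e$ is not a best response for $\delta$ near 1.*

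*Proof.* In state $H$, charge $v_H-\epsilon^2$. In state $L$, charge $v_H-2\epsilon^2$ with probability $\epsilon$, and $v_L$ otherwise. For small $\epsilon$, the two high prices share an interval that excludes $v_L$. Its average surplus is negative, whether the prices are weighted equally or by frequency. Type 1 therefore eventually buys only at $v_L$, while type 2 also buys at $v_H-\epsilon^2$. As $\delta\to1$, the payoff tends to
$$(1-\epsilon)\Pi_*+\pi_H\big(b-(1-r)\epsilon^2\big),$$
which exceeds $\Pi_*$ for small $\epsilon$. □

The proof of their Lemma D.2 misses this deviation because it computes the profit at a price accepted by type 2 as if type 1 accepted it too.

**5.2. Ignoring the price.** Suppose that type 1 buys at every price in a fraction $a$ of periods, and never buys in the rest. We call $a$ a *flat rate*. The resulting profit is $\Pi^a=a\Pi(P)+(1-a)\Pi(\emptyset)$. For $x,a\in[0,1]$, define
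$$F_\kappa(x,a)=\pi_H(b-ak)+\pi_L\big[(1-x)(1-r+ra)v_L+x\,r\,a\,v_H\big].$$
This is the profit if all high quality is offered just below $v_H$, a fraction $x$ of low quality is disguised among the same high prices, and the rest is offered at $v_L$. Since $F_\kappa$ is affine in each argument, the minimax theorem lets us define
$$V(\kappa)=\max_x\min_aF_\kappa(x,a)=\min_a\max\{F_\kappa(0,a),F_\kappa(1,a)\}.$$

**Lemma 5.2.** *Let $\bar p$ be the mean price under $\sigma$, let $\bar v=\mathbf Ev$, and set*
$$x(z,\bar p)=\frac{(\bar p-\bar v)^+}{\pi_L(v_H-v_L)}\in[0,1].$$
*Then $\Pi^a\le F_\kappa(x(z,\bar p),a)$ for every $a$.*

*Proof.* Write $x=x(z,\bar p)$. Since $-\sum qs=\bar p-\bar v$, the profit from type 1 is at most
$$a\big[r\pi_L\big(v_L+x(v_H-v_L)\big)-\pi_Hk\big].$$
We have $s\ge0$ on $B$, and $-s\le(1-\mu)(v_H-v_L)$ everywhere. Hence $\sum_{p\notin B}q(1-\mu)\ge\pi_Lx$. By (3.1), the profit from type 2 is at most $\pi_Hb+(1-r)(1-x)\pi_Lv_L$. The two bounds add up to $F_\kappa(x,a)$. □

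**5.3. What the seller can guarantee.** Markets with the same $z$ look alike to the algorithm. Define
$$\widehat{\mathcal K}=\big\{(z,\omega):\ \omega\in\operatorname{conv}\{\omega':(z,\omega')\in\mathcal K\}\big\}.$$
By Carathéodory's theorem, each point of $\widehat{\mathcal K}$ is a mixture of four markets in $\mathcal K$ with the same $z$. Thus $\widehat{\mathcal K}$ is a compact set of markets.

**Proposition 5.3.** *Let $\bar\kappa$ be a mixture of $\kappa_1,\dots,\kappa_4\in\mathcal K$, all with the same $z$. Fix a limited algorithm, $\delta<1$, $\epsilon>0$ and an integer $G\ge1$. In some market $\kappa_i$, a strategy with at most $2G+1$ prices earns at least*
$$V(\bar\kappa)-\epsilon-\frac{v_H}{G(1-\delta)}.$$

*Proof.* See Appendix A. □

## 6. Statement of the Main Result

Define
$$\Delta=\Delta(\mathcal K)=\max_{\kappa\in\widehat{\mathcal K}}\big[V(\kappa)-\Pi_*(\kappa)\big].$$

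**Theorem 6.1.** *Let $\mathcal K$ be a compact set of markets.*

**(a)** *If $\Delta<0$, there are $\tau\in\mathcal T$ and $\bar\delta<1$ such that $\sigma^e$ is the seller's unique best response to $\tau$ for all $\kappa\in\mathcal K$ and $\delta>\bar\delta$.*

**(b)** *Suppose $\Delta>0$. For every limited algorithm and every $\delta<1$, there is $\kappa\in\mathcal K$ in which*
$$\sup_\sigma\mathcal U(\sigma)\ge\Pi_*+\Delta,$$
*so that $\sigma^e$ is not a best response. Conversely, for every $w>\Delta$ there are $\tau\in\mathcal T$ and $\bar\delta<1$ such that $\sup_\sigma\mathcal U(\sigma)\le\Pi_*+w$ for all $\kappa\in\mathcal K$ and $\delta>\bar\delta$.*

**(c)** *Whatever the value of $\Delta$, there are $\tau\in\mathcal T$, $\underline m>0$ and $\bar\delta<1$ such that, for all $\kappa\in\mathcal K$ and $\delta>\bar\delta$, the strategy $\sigma^e$ is strictly better than every other strategy with at most $\underline m/(1-\delta)$ prices. If $\Delta>0$, there is $\overline m$ such that, for every limited algorithm and every $\delta$, some strategy with at most $\overline m/(1-\delta)$ prices is strictly better than $\sigma^e$ in some market of $\mathcal K$.*

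Buyers obtain zero surplus against $\sigma^e$ whatever they do. In part (a), therefore, $(\sigma^e,\tau)$ is a Nash equilibrium of the machine game. Requiring robustness to small errors in $\mathcal K$ turns the theorem into an equivalence.

**Corollary 6.2.** *Some limited algorithm makes $\sigma^e$ a best response throughout a neighborhood of $\mathcal K$, for all $\delta$ near 1, if and only if $\Delta(\mathcal K)<0$.*

*Proof.* For small $\epsilon$, the closed $\epsilon$-neighborhood $\mathcal K^\epsilon$ is a compact set of markets. Representing maximizers as mixtures of four markets and passing to a convergent subsequence gives $\limsup_{\epsilon\to0}\Delta(\mathcal K^\epsilon)\le\Delta(\mathcal K)$. Raising $b$ by $\epsilon$ raises $F$ by $\pi_H\epsilon$, so $\Delta(\mathcal K^\epsilon)>\Delta(\mathcal K)$. Apply parts (a) and (b) to $\mathcal K^\epsilon$. □

**Remark 6.3.** Part (c) uses only prices and the two ordinal signals of Section 4.3. So does part (a) whenever a single rate $a$ satisfies $\max_xF_\kappa(x,a)<\Pi_*$ throughout $\mathcal K$. This holds in a small neighborhood of any market with $V<\Pi_*$. It holds with $a=0$ if $\pi_Hb<r\pi_Lv_L$ on $\mathcal K$, and with $a=1$ if $\pi_L(rv_H-v_L)<\pi_H(k-b)$ on $\mathcal K$.

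**Example 6.4.** Let $v_L=1$, $v_H=10$ and $\pi_H=r=1/2$, so that $\Pi_*=1/2$. The market in the introduction has $(b,k)=(4,5)$ and $V=2$. Thus Proposition 6.1 of Cho and Libgober (2020) can fail even when $\mathcal K$ is a single point.

The convex hull also matters. By Remark 6.3, the markets $(b,k)=(0.2,0.3)$ and $(4,9.7)$ each have $V<\Pi_*$. At their midpoint, $F(1,a)=1.05$ for every $a$. Each market can be handled separately, but no limited algorithm handles both.

The next three sections construct the algorithms in the theorem.

## 7. Choosing a Flat Rate

The algorithm works in epochs $j=1,2,\dots$ of length $\ell_j=M2^j$, where $M\ge4$ is an integer. A *rate rule* chooses $a_j\in\{0,1/M,\dots,1\}$ from the data of epoch $j-1$. Given a level $w\ge0$, a margin $\eta>0$ and a sequence $\psi_j\ge0$ with $\sum_j\ell_j\psi_j<\infty$, say that the rule *contains* $(\kappa,\sigma)$ if
$$\mathbf P\big(\Pi^{a_j}>\Pi_*+w-\eta\big)\le\psi_j\quad\text{for all }j.\tag{7.1}$$

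**Lemma 7.1.** *If $w\ge0$ and $w>\Delta$, there are $M$, $\eta$, $(\psi_j)$ and a rate rule that contains every $(\kappa,\sigma)$ with $\kappa\in\mathcal K$.*

*Proof.* Let $\eta=(w-\Delta)/2$. Let $\mathcal Z$ be the compact set of pairs $\zeta=(z,\bar p)$ such that $z$ occurs in $\mathcal K$ and $\bar p\in[v_L,v_H]$. For fixed $\zeta$, the function $F_{(z,\omega)}(x(\zeta),a)$ is affine in $\omega$ and in $a$. With $\omega$ ranging over the section of $\widehat{\mathcal K}$ at $z$, the minimax theorem gives
$$\min_a\max_\omega F=\max_\omega\min_aF\le\Pi_*+\Delta<\Pi_*+w-\eta.$$
Hence the sets
$$O_a=\big\{\zeta\in\mathcal Z:\ F_{(z,\omega)}(x(\zeta),a)<\Pi_*+w-\eta\ \text{ whenever }(z,\omega)\in\mathcal K\big\},$$
for rational $a\in[0,1]$, cover $\mathcal Z$. Each is open in $\mathcal Z$, because its complement is the projection of a compact set.

Take a finite subcover, and let $M\ge4$ be a common denominator of its rates. By the Lebesgue number lemma, there is $0<\lambda<\min_{\mathcal K}(v_H-v_L)$ such that every subset of $\mathcal Z$ of sup-norm diameter at most $2\lambda$ lies in one member of the subcover.

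Round the values in epoch $j-1$ down to multiples of $\lambda$. Let $\hat\zeta$ consist of the lowest rounded value, the highest rounded value, the frequency of the highest, and the average price. Choose $a_j$ from the subcover so that $O_{a_j}$ contains every point of $\mathcal Z$ within $\lambda$ of $\hat\zeta$.

Except with a probability that is exponentially small in $\ell_j$, uniformly in $(\kappa,\sigma)$, both qualities appear and $\|\hat\zeta-\zeta\|_\infty\le\lambda$. Here we use Hoeffding's (1963) inequality: an average of $n$ independent variables in $[0,1]$ deviates from its mean by $d$ or more in a given direction with probability at most $e^{-2nd^2}$. Lemma 5.2 now gives (7.1), with $a_1=0$ and $\psi_1=1$. □

In the cases of Remark 6.3, a constant rational rate satisfies (7.1) with $w=0$, $\psi_j=0$ and some $\eta>0$. Nothing then needs to be estimated.

## 8. Labeling Prices from Ordinal Data

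**8.1. Which mistakes matter.** Let
$$g(A)=\mathbf P(p\in A,\ v>p)+\mathbf P(p\notin A,\ v<p)$$
be the probability that a decision turns out strictly correct ex post. Unlike the seller's profit, it can be estimated from signs alone. Set
$$\gamma_0=\min_{\mathcal K}\min\{k-b,\ rv_L,\ (1-r)v_L\},$$
and take $0<\gamma\le\gamma_0/4$ and $0<\mu_0\le\gamma_0/(4D)$. Define
$$X^+=\{p\in B:\mu>\mu_0\},\qquad X^-=\{p:\mu<\mu^*-\mu_0\},\qquad X=X^+\cup X^-.$$
Note that $X^-$ is disjoint from $B$. The *serious mistakes* of $A$ are the prices in
$$W(A)=(X^+\setminus A)\cup(X^-\cap A).$$

**Lemma 8.1.** *For all $\kappa\in\mathcal K$, $\sigma$ and $A$,*
$$\Pi(A)-\Pi_*\le-\gamma g(A)-\gamma\mu_0\,q(X)+2D\,q(W(A)).$$

*Proof.* See Appendix B. □

The seller thus gains only from serious mistakes. The first negative term will pay for mistakes at rarely seen prices, and the second for sampling errors at frequent ones.

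**8.2. The test.** The sign of total surplus is a poor label when $s(p)=0$. It is then negative about half the time, so the seller could sell to type 2 while often excluding type 1. We use a test that leans toward buying.

Fix $\beta\in(0,1)$ and $n_0\ge3$. A price is *familiar* in an epoch if it is drawn $n\ge n_0$ times during that epoch. It *passes* if, in addition, the total surplus $v-p$ over its first $i$ draws in the epoch is nonnegative for some $i\in[\beta n,n]$. Let $R_j$ be the set of prices that pass in epoch $j$, with $R_j=\emptyset$ for $j\le0$.

**Lemma 8.2.** *Condition on the event that $p$ is drawn $n\ge n_0$ times in epoch $j$.*

*(i) If $s(p)\ne0$, the test gives the wrong decision with probability at most $n\exp(-2\beta n(\mu-\mu^*)^2)$.*

*(ii) For every $\epsilon_0\in(0,1)$, one can choose $\beta$ and $n_0$, depending only on $\epsilon_0$ and $\mu_0$, so that $p\in W(R_j)$ with probability at most $\epsilon_0$.*

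*Proof.* See Appendix B. □

## 9. The Algorithm

**9.1. Description.**

*Parameters.* Start from a rate rule and its constants $M,w,\eta,(\psi_j)$. Set
$$\gamma=\min\{\gamma_0/4,\eta\},\qquad \Lambda=\frac{2D}{\gamma},\qquad m_0=\min_{\mathcal K}\frac{r\pi_Lv_L}{2D},\qquad \xi=\frac{m_0}{8(1+\Lambda)},$$
$$\mu_0=\min\Big\{\frac{\gamma_0}{4D},\frac{m_0}2\Big\},\qquad \epsilon_0=\min\Big\{\frac{\gamma\mu_0}{4D},\frac{\gamma m_0\xi}{48D}\Big\}.$$
Take $\beta$ and $n_0$ from Lemma 8.2(ii). A last integer $J\ge3$ is fixed in Appendix E.

*Opening phase.* Let $T$ be the first period with $v_T\ne p_T$. Under $\sigma^e$ we have $T=\infty$, and under any other strategy $T$ is geometric. Up to and including period $T$, refuse every price until two distinct prices have been seen. These must be $v_L$ and $v_H$, and from then on buy exactly at prices $p\le v_L$. In period $T+1$, refuse every price. Epoch 1 starts in period $T+2$, with all earlier data discarded.

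*Validation.* For $j\ge4$, let $N_j$ be the set of prices that were unfamiliar in at least one of the epochs $j-3$ and $j-2$. Holding the data of those epochs fixed, define for a fresh draw $(v,p)$
$$u_j=q(N_j),\qquad g_j=\mathbf P(p\in R_{j-3}\cap R_{j-2},\,v>p)+\mathbf P(p\notin R_{j-3}\cup R_{j-2},\,v<p).$$
Let $\hat u_j$ and $\hat g_j$ be the frequencies of the corresponding events in epoch $j-1$, and let $e_j=\ell_{j-1}^{-1/3}$. Epoch $j$ is *informed* if
$$j>J\quad\text{and}\quad\hat g_j-e_j\ge\Lambda(\hat u_j+e_j).\tag{9.1}$$
Otherwise it is *flat*.

*Decisions.* Divide each epoch into blocks of $M$ periods. In a flat epoch, buy at every price in the first $a_jM$ periods of each block, and refuse every price in the rest. In an informed epoch, follow a table of labels that is changed from $R_{j-3}$ to $R_{j-2}$ one price at a time, so that
$$R_{j-3}\cap R_{j-2}\subseteq A_t\subseteq R_{j-3}\cup R_{j-2}.\tag{9.2}$$

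**9.2. Convergence.**

**Proposition 9.1.** *These decisions can be implemented by an algorithm in $\mathcal T$.*

*Proof.* See Appendix C. □

**9.3. The seller's incentives.** For $\sigma\ne\sigma^e$, let
$$f_n=\mathbf E\,\Pi(A_{T+1+n})-\Pi_*$$
be the expected excess profit in the $n$th period of the epochs. Let $n_J=\ell_1+\dots+\ell_J$.

**Proposition 9.2.** *(i) There is $C_1$, independent of $J$, $\kappa$ and $\sigma$, such that if the rate rule contains $(\kappa,\sigma)$, then*
$$\sum_{i\le n}f_i\le nw+C_1-\gamma\min\{n,n_J\}\quad\text{for all }n.$$

*(ii) There is $C_2$, independent of $\kappa$, $\sigma$ and $G$, such that if $\sigma$ uses at most $G$ prices and $\sum_{p\in B}q\mu>m_0$, then $f_n\le-\gamma m_0/8$ for all $n>C_2G$.*

*Proof.* See Appendix D. □

The bound in part (i) does not depend on how many prices the seller uses, or on how close buyers are to indifference at them. Appendix E derives Theorem 6.1 from these results.

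## 10. Conclusion

Combining thresholds lets a buyer learn the rational reply to any fixed pricing strategy. Whether it also disciplines a discounting seller depends on what she can earn while the buyer is still learning, and that amount is the value of a two-by-two game. When this value is below the benchmark for all mixtures of indistinguishable markets, learning and exact deterrence are compatible. When it is above, the benchmark survives only if the number of prices is at most of the order of the seller's horizon. We have not settled the boundary case $\Delta=0$ with unrestricted supports, although Corollary 6.2 shows that no solution there can be robust.

## Appendix A. Proof of Proposition 5.3

Evaluate profits at $\bar\kappa$. Choose $x$ with $\min_aF_{\bar\kappa}(x,a)=V(\bar\kappa)$, and set
$$y=\frac{xv_H}{(1-x)v_L+xv_H},\qquad \Theta=r\pi_L\big((1-x)v_L+xv_H\big)-\pi_Hk.$$
Then $F_{\bar\kappa}(x,a)=F_{\bar\kappa}(x,0)+a\Theta$, and
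$$r\pi_L(1-x)v_L-(1-y)\pi_Hk=(1-y)\Theta,\qquad r\pi_Lxv_H-y\pi_Hk=y\Theta.\tag{A.1}$$

*The strategy.* With probability $1-x$ in state $L$ and $1-y$ in state $H$, the seller charges a pooled price $p^\circ$, equal to the conditional mean value minus $\epsilon$. This price is absent if $x=1$. We may shrink $\epsilon$ so that $p^\circ$ and $v_H-\epsilon$ exceed $v_L$.

Next, fix $2G$ prices in $(v_H-\epsilon,v_H)$ and group them into $G$ consecutive pairs. An *orientation* designates one member of each pair as its $H$-price and the other as its $L$-price. When she does not charge $p^\circ$, the seller picks a pair uniformly and charges the member that matches the state.

Each orientation defines a strategy with at most $2G+1$ prices. Type 2 strictly prefers to buy at $p^\circ$ and at the $H$-prices, and to refuse the $L$-prices.

*The algorithm's response.* Draw the orientation uniformly, once, before play. Let $a^\circ$ be the probability that $p^\circ\in A_t$ (zero if $p^\circ$ is absent). Let $a_H$ and $a_L$ be the expected fractions of $H$-prices and $L$-prices in $A_t$. We claim that
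$$|a_H-a_L|\le t/G.$$
Under (L2), each threshold separates at most one pair, so $A_t$ separates at most $t$ pairs. Under (L1), fewer than $t$ pairs have been visited, and the likelihood of the history does not depend on the orientation of the others. Conditional on the history and on $A_t$, each unvisited pair is therefore uniformly oriented and contributes zero in expectation to the difference.

*The payoff.* Replacing $p^\circ$ by $p^\circ+\epsilon$ and each paired price by $v_H$, with purchases held fixed, raises profit by at most $\epsilon$. By (3.1) and (A.1), expected profit in period $t$ is at least
$$F_{\bar\kappa}(x,0)+\big((1-y)a^\circ+ya_H\big)\Theta+r\pi_Lxv_H(a_L-a_H)-\epsilon\ \ge\ V(\bar\kappa)-\frac{v_Ht}{G}-\epsilon.$$
Since $(1-\delta)\sum_t\delta^{t-1}t=1/(1-\delta)$, the stated bound holds at $\bar\kappa$ on average over orientations.

For each orientation, the law of $(A_t)$ is the same in all four markets, and profit is affine in $\omega$. The payoff just computed is thus an average over orientations and over the markets $\kappa_i$. Some orientation and some market attain at least this average. □

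## Appendix B. Proofs for Section 8

*Proof of Lemma 8.1.* Let $\phi(p)$ be the expected profit conditional on $p$, minus $(1-\mu)v_L$. Then $\Pi(A)-\Pi_*=\sum q\phi$. Let $\chi=\mu$ on $A$ and $\chi=1-\mu$ off $A$, so that $g(A)\le\sum q\chi$. It suffices to show that
$$\phi+\gamma\chi+\gamma\mu_0\mathbf 1_X\le2D\,\mathbf 1_{W(A)}.$$
On $W(A)$, the left side is at most $D+2\gamma\le2D$. For $p\notin W(A)$, there are four cases.

1. If $p\in A\cap B$, then $\phi=-s-\mu(k-b)\le-\gamma_0\chi$. If also $p\in X$, then $\chi=\mu>\mu_0$.
2. If $p\notin A\cup B$, then $\phi=-(1-\mu)v_L\le-\gamma_0\chi$. If also $p\in X$, then $\chi=1-\mu>\mu_0$.
3. If $p\in B\setminus A$, then $p\notin X$ and $\mu\le\mu_0\le1/4$. Hence $\phi\le\mu b-r(1-\mu)v_L\le\gamma_0/4-3\gamma_0/4$.
4. If $p\in A\setminus B$, then $p\notin X$ and $-s\le D\mu_0\le\gamma_0/4$. Hence $\phi=-(1-r)(1-\mu)v_L-\mu k-rs\le-\gamma_0+\gamma_0/4$.

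Since $\gamma\le\gamma_0/4$, the left side is nonpositive in each case. □

*Proof of Lemma 8.2.* Given the prices in the epoch, the qualities at the draws of $p$ are independent, and each is high with probability $\mu$. Let $K_i$ count the high qualities among the first $i$ draws. The total surplus from those draws is $(v_H-v_L)(K_i-i\mu^*)$. Part (i) follows from Hoeffding's inequality and a union bound over $i\in[\beta n,n]$.

For (ii), first let $p\in X^+$. Then $\mu\ge\mu^*$, so failing the test implies
$$K_i<i\mu\quad\text{for all }i\in[\beta n,n].\tag{B.1}$$
A standard Brownian motion $Z$ is almost surely positive at some rational time in $(0,1)$. So there is a finite set $Q\subset(0,1)$ with $\mathbf P(Z_u\le0\text{ for all }u\in Q)<\epsilon_0$.

Put $\nu=n\mu(1-\mu)$. Along any sequence of pairs $(n,\mu)$ with $\nu\to\infty$, the Lindeberg central limit theorem gives
$$\Big(\nu^{-1/2}\big(K_{\lceil un\rceil}-\lceil un\rceil\mu\big)\Big)_{u\in Q}\Rightarrow(Z_u)_{u\in Q}.$$
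Hence there is $\nu_0>0$ such that (B.1) has probability at most $\epsilon_0$ whenever $\nu\ge\nu_0$ and $\beta\le\min Q$. Choose
$$\beta=\min\{\min Q,\ \epsilon_0\mu_0/(2\nu_0)\},\qquad n_0\ge1/\beta.$$
If instead $\nu<\nu_0$, then $1-\mu<\nu_0/(n\mu_0)$. Event (B.1) requires a low quality among the first $\lceil\beta n\rceil\le2\beta n$ draws. This has probability at most $2\beta\nu_0/\mu_0\le\epsilon_0$.

For $p\in X^-$, part (i) bounds the probability of passing by $n\exp(-2\beta n\mu_0^2)$. This is at most $\epsilon_0$ for all $n\ge n_0$ once $n_0$ is large enough. Prices outside $X$ never belong to $W(R_j)$. □

## Appendix C. Proof of Proposition 9.1

*One threshold per period.* Prices are positive, so the constants $\pm1$ are single-threshold classifiers. Negative weights are harmless, since $-h$ is a classifier whenever $h$ is. In periods that need no change, take $\alpha_t=0$.

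Start with $\Phi_1=-1$. When the opening phase identifies $v_L$, add $2h$, where $h=1$ exactly on $\{p\le v_L\}$. If this term was added, subtract it in period $T+1$.

During the epochs, the score is the sum of a *table* and a constant *offset*. At the start of epoch $j$, the table equals $1$ on $R_{j-3}$ and $-1$ elsewhere. Let $h_{\ge p}$ and $h_{>p}$ equal $1$ on $[p,\infty)$ and $(p,\infty)$, respectively. Then
$$\tfrac12h_{\ge p}-\tfrac12h_{>p}=\mathbf 1_{\{p\}}.$$
Adding these two terms in succession, twice, changes the entry at $p$ from $-1$ to $1$ in four periods. Their negatives make the reverse change. In between, every other entry keeps its sign, and the table stays within $[-3/2,3/2]$.

The offset is $0$ in an informed epoch. In a flat epoch it is $2$ when the algorithm should buy and $-2$ when it should refuse, which overrides the table. Changing the offset uses at most two periods per block, so at least $\ell_j/2$ periods of epoch $j$ remain. In every epoch, flat or informed, we use them to move the table to $R_{j-2}$. This takes at most
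$$4\big(|R_{j-3}|+|R_{j-2}|\big)\le\frac{4(\ell_j/8+\ell_j/4)}{n_0}\le\frac{\ell_j}2$$
periods. The decisions are those of Section 9.1, and (9.2) holds in informed epochs.

*Efficiency.* Fix $\kappa$, $\sigma$ and $\epsilon$. If $s=0$ at every price charged, then $\operatorname{err}$ is identically zero. Otherwise $\sigma\ne\sigma^e$, and we can pick $p_0$ with $s(p_0)\ne0$. Let $g_0>0$ be the probability that $p=p_0$ and $v-p$ has the sign of $s(p_0)$. Choose a finite set $S\ni p_0$ of prices charged such that $q(S^c)\le\min\{\epsilon,g_0/(2\Lambda)\}$.

By Hoeffding's inequality and Lemma 8.2(i), the following hold for large $j$, except with probability exponentially small in $\ell_j$.

- In each of the epochs $j-3$ and $j-2$, every price in $S$ is drawn at least half its expected number of times, and so is familiar.
- Every price in $S$ with $s\ne0$ receives the correct label in both epochs.
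- The estimates $\hat g_j$ and $\hat u_j$ are within $\iota=g_0/(4(1+\Lambda))$ of $g_j$ and $u_j$.

On this event, $g_j\ge g_0$ and $\Lambda u_j\le g_0/2$. Once $e_j\le\iota$, it follows that
$$\hat g_j-e_j\ge g_0-2\iota=g_0/2+2\Lambda\iota\ge\Lambda(\hat u_j+e_j).$$
The epoch is then informed, and (9.2) gives $\operatorname{err}(A_t)\le q(S^c)\le\epsilon$ throughout it.

Finally, $\mathbf P(T>t/2)$ is exponentially small in $t$, and the data in the epochs are independent of $T$. If $T\le t/2$ and $t\ge4$, period $t$ lies in an epoch with $\ell_j\ge(t-T-1)/2\ge t/8$. This proves efficiency. □

## Appendix D. Proof of Proposition 9.2

Call epoch $j\ge4$ *accurate* if $|\hat g_j-g_j|\le e_j$ and $|\hat u_j-u_j|\le e_j$. The draws in epoch $j-1$ are independent of those in the two epochs before it. By Hoeffding's inequality, accuracy fails with probability at most $\psi_j'=4\exp(-2\ell_{j-1}^{1/3})$. Set $\psi'_j=0$ for $j\le3$.

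Let $W_j$ be the set of prices that, for some $i\in\{j-3,j-2\}$, are familiar in epoch $i$ and belong to $W(R_i)$. Since $W_j\subseteq X$, Lemma 8.2(ii) gives
$$\mathbf E\,q(W_j)\le2\epsilon_0\,q(X).\tag{D.1}$$
In an informed epoch, (9.2) implies $g(A_t)\ge g_j$ and $W(A_t)\subseteq N_j\cup W_j$. Since $2D=\gamma\Lambda$, Lemma 8.1 yields
$$\Pi(A_t)-\Pi_*\le-\gamma(g_j-\Lambda u_j)-\gamma\mu_0q(X)+2Dq(W_j).\tag{D.2}$$

*Part (i).* Fix a block of epoch $j$, and let $Y$ be the average of $\Pi(A_t)-\Pi_*-w$ over it. Always $Y\le2D$. If the epoch is flat, then $Y=\Pi^{a_j}-\Pi_*-w$, which is at most $-\gamma$ outside the event in (7.1). Thus
$$\mathbf EY\le-\gamma+3D\psi_j\qquad\text{for }j\le J.$$

Now let $j>J$. Suppose the epoch is accurate and the event in (7.1) does not occur. We claim that
$$Y\le-\gamma\mu_0q(X)+2Dq(W_j).\tag{D.3}$$
If the epoch is flat, this holds because $Y\le-\gamma$. If it is informed, accuracy and (9.1) give $g_j\ge\Lambda u_j$, and the claim follows from (D.2). Since (D.3) holds in both cases, no independence is needed between the labels and the decision to use them.

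On the remaining event, (D.3) fails by at most $3D$. Taking expectations and using (D.1) and the choice of $\epsilon_0$,
$$\mathbf EY\le(4D\epsilon_0-\gamma\mu_0)q(X)+3D(\psi_j+\psi_j')\le3D(\psi_j+\psi_j').$$
Sum these bounds over the complete blocks among the first $n$ periods. Fewer than $M$ periods remain, and in each of them $f_i-w+\gamma\le3D$. This proves (i) with
$$C_1=3D\Big(M+\sum_j\ell_j(\psi_j+\psi_j')\Big)<\infty.$$

*Part (ii).* Put $d_j=u_j+q(W_j)$. We have $\sum_{p\in X^+}q\mu\ge m_0-\mu_0\ge m_0/2$. Every price in $X^+\setminus(N_j\cup W_j)$ belongs to both $R_{j-3}$ and $R_{j-2}$. It is also below $v_H$, because $v_H\notin B$. Hence
$$g_j\ge m_0/2-d_j.$$
Take $j>J$ with $e_j\le\xi$, and suppose that the epoch is accurate and $d_j\le\xi$. Then
$$\hat g_j-e_j\ge m_0/2-3\xi\ge3\Lambda\xi\ge\Lambda(\hat u_j+e_j),$$
so the epoch is informed. By (D.2), in each of its periods
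$$\Pi(A_t)-\Pi_*\le-\gamma(g_j-\Lambda d_j)\le-\gamma\big(m_0/2-(1+\Lambda)\xi\big)=-3\gamma m_0/8.$$

It remains to bound $d_j$. Among $\ell+1$ draws from at most $G$ prices, at most $n_0G$ draws have a price that occurs $n_0$ or fewer times in total. By exchangeability, the last draw is unfamiliar relative to the first $\ell$ with probability at most $n_0G/(\ell+1)$. Applying this with $\ell=\ell_j/8$ and $\ell=\ell_j/4$ gives $\mathbf Eu_j\le12n_0G/\ell_j$.

By (D.1) and Markov's inequality, every period $n$ of epoch $j$ therefore satisfies
$$f_n\le-\frac{3\gamma m_0}8+3D\Big(\frac{2\epsilon_0}{\xi}+\frac{12n_0G}{\xi\ell_j}+\psi_j'\Big).$$
The term in $\epsilon_0$ contributes at most $\gamma m_0/8$. There is a constant $C$ such that $\ell_j\ge CG$ implies that $j>J$, that $e_j\le\xi$, and that the other two terms together contribute at most $\gamma m_0/8$. The epochs with $\ell_j<CG$ occupy fewer than $2CG$ periods. Take $C_2=2C$. □

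## Appendix E. Proof of Theorem 6.1

*The lower bounds.* Apply Proposition 5.3 to a point $\bar\kappa$ that attains $\Delta$. Let $G\to\infty$ and $\epsilon\to0$ along a sequence. One of the four markets recurs infinitely often, and in that market $\sup_\sigma\mathcal U(\sigma)\ge\Pi_*+\Delta$. Since $\mathcal U(\sigma^e)\le\Pi_*$, this proves the first claim of (b). Taking instead $\epsilon<\Delta/2$ and $G=\lceil2D/(\Delta(1-\delta))\rceil$ proves the second claim of (c).

*Comparison with the benchmark.* Use the algorithm of Section 9, which belongs to $\mathcal T$ by Proposition 9.1. Fix $\sigma\ne\sigma^e$, and run $\sigma$ and $\sigma^e$ on the same sequence of qualities. Let $T$ be the first period in which $\sigma$ produces $v_T\ne p_T$.

Before $T$, the two runs have the same prices, purchases and profits. In each of the periods $T$ and $T+1$, their profits differ by at most $2D$. Conditional on the history through $T+1$, the later expected excess profit under $\sigma$, discounted to period $T+2$, is
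$$\Gamma=\sum_{n\ge1}\delta^{n-1}f_n.$$
The run under $\sigma^e$ earns $\Pi_*$ in expectation in each period after both qualities have appeared, and at least $\Pi_*-D$ before that. The expected remaining wait is at most $1/\pi_L+1/\pi_H$. With $C_0=4D+D\max_{\mathcal K}(1/\pi_L+1/\pi_H)$, we obtain
$$\mathcal U(\sigma)-\mathcal U(\sigma^e)\le(1-\delta)\,\mathbf E[\delta^{T-1}]\,\big(C_0+\delta^2\Gamma\big).\tag{E.1}$$

Suppose the rate rule contains $(\kappa,\sigma)$. Since $\Gamma=(1-\delta)\sum_n\delta^{n-1}\sum_{i\le n}f_i$, Proposition 9.2(i) gives
$$\Gamma\le\frac{w}{1-\delta}+C_1-\gamma\sum_{n\le n_J}\delta^{n-1}.\tag{E.2}$$
Neither $C_0$ nor $C_1$ depends on $J$. Fix $J\ge3$ so that $\gamma n_J>C_0+C_1$.

*Part (a).* Use the rule of Lemma 7.1 at level $w=0$, or a constant rate in the cases of Remark 6.3. It contains every $(\kappa,\sigma)$. By (E.2) and the choice of $J$, there is $\bar\delta<1$, independent of $\kappa$ and $\sigma$, such that $C_0+\delta^2\Gamma<0$ for all $\delta>\bar\delta$. Since $T$ is finite almost surely, (E.1) gives $\mathcal U(\sigma)<\mathcal U(\sigma^e)$.

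*The upper bound in (b).* Use the rule of Lemma 7.1 at a level $w'\in(\Delta,w)$. By (E.1) and (E.2), every strategy earns at most
$$\Pi_*+w'+(1-\delta)(C_0+C_1).$$
This is below $\Pi_*+w$ for $\delta$ near 1.

*The first claim of (c).* Use the constant rule $a_j=0$, with $M=4$, $w=0$, $\eta=Dm_0$ and $\psi_j=0$. Let $\sigma\ne\sigma^e$ use $G$ prices.

If $\sum_{p\in B}q\mu\le m_0$, then (3.1) and the definition of $m_0$ give
$$\Pi^0\le(1-r)\pi_Lv_L+Dm_0\le\Pi_*-Dm_0.$$
The rule then contains $(\kappa,\sigma)$, and the argument for (a) applies.

Otherwise, Proposition 9.2(ii) gives
$$\Gamma\le3DC_2G-\frac{\gamma m_0}{8(1-\delta)}.$$
Set $\underline m=\gamma m_0/(48DC_2)$. For $G\le\underline m/(1-\delta)$, we get $\Gamma\le-\gamma m_0/(16(1-\delta))$. The right side of (E.1) is then negative for all $\delta$ above a threshold that does not depend on $\kappa$ or $\sigma$. □
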